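# BANDITS WITH INFINITELY MANY ARMS: A SHORT PROOF OF THE BOUNDS ON THE FAILURE PROPORTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ trials, with $n$ known, are allocated sequentially among infinitely many Bernoulli arms whose parameters are independent and uniform on $(0,1)$. A theorem of Berry, Chen, Zame, Heath and Shepp says that the least expected failure proportion lies asymptotically between $\sqrt{2/n}$ and $2/\sqrt n$. We give a short elementary proof, which places it between $\sqrt{2/n}-(2+\ln n)/n$ and $2/\sqrt n$ for every $n$. The lower bound follows from an inequality for a single arm and requires no knowledge of optimal strategies.

*AMS subject classifications.* 62L05, 62C25.

*Key words and phrases.* Bernoulli bandits, infinitely many arms, success runs, Chebyshev's covariance inequality.

## 1. Introduction.

In a Bernoulli bandit problem each of $n$ trials is assigned to one of a collection of arms and ends in success or failure. Here there are infinitely many arms, and Arm $i$ fails with unknown probability $q_i$. Except in Section 4, the $q_i$ are independent and uniform on $(0,1)$. A strategy chooses each arm in the light of the horizon $n$ and the results so far. It may randomize, and it may recall an arm that it has left. Write $\phi$ for its expected number of failures, so that $\phi/n$ is its expected failure proportion.

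The main result of Berry, Chen, Zame, Heath and Shepp (1997), their Corollary 1, is that the least value of $\phi/n$ lies asymptotically between $\sqrt{2/n}$ and $2/\sqrt n$. The upper bound is a brief calculation with an explicit strategy. The difficulty is in the lower bound, which must cover all strategies.

Berry et al. condition on the number of arms used and then treat the parameters of those arms as independent and uniform. This step is not valid, since the number of arms used depends on the observations. Indeed, the inequality it produces, $\phi\ge\sqrt{2(n+1)}-3/2$, is false for $n=2$: repeating the first arm only after a success gives $\phi=11/12<\sqrt6-3/2$.

The asymptotic statement is nevertheless true. Bonald and Proutière (2013) derive it by another route, extend it to other priors and show that the constant $\sqrt2$ is sharp. Chan and Hu (2022) treat more general rewards. Both papers pass to an auxiliary problem in which an arm's parameter is disclosed at its first failure. With this approach one must find the form of an optimal strategy for the auxiliary problem, evaluate it, and show that its search for a good arm takes a negligible part of the horizon.

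Our proof needs none of these steps. Let $T_i$ be the number of trials that an arbitrary strategy gives to Arm $i$. We show that $E[(q_i-\lambda)T_i]\ge0$ for a constant $\lambda$ slightly below $\sqrt{2/n}$, and we sum over $i$. The key is to ask how often the strategy would have used Arm $i$ had that arm never failed. This one number is all that we need to know about the strategy.

Several ingredients are borrowed. Comparing a single arm with a constant rate goes back to Bradt, Johnson and Karlin (1956). Using such comparisons to separate the arms is standard in index theory; see Weber (1992) and, for finite horizons, Guha and Munagala (2013). The special role of the first failure comes from Bonald and Proutière. The equation $nE(\lambda-q_1)^+=1$, which determines our $\lambda$ to first order, is in Lemma 1 of Chan and Hu. Our contribution is the direct proof of the single-arm inequality, together with its explicit remainder.

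Section 2 contains the entire proof of the theorem, and the other sections are supplements. In Section 3 we verify that $\sqrt2$ is attained, and we show that two recalling strategies for which Berry et al. also claim the bound $2/\sqrt n$ do not achieve it. In Section 4 we apply the lower bound argument to other priors.

## 2. Uniform distribution on (0, 1).

Regard each arm as carrying a sequence of outcomes drawn in advance, the $j$th of which is revealed when that arm is used for the $j$th time. The arms, with their parameters and sequences, are independent of one another and of any randomization in the strategy. Given the parameters and the past, a trial on Arm $i$ fails with probability $q_i$. Hence $\phi=\sum_iE(q_iT_i)$. Since $\sum_iT_i=n$, for any constant $\lambda$ we have

$$
\phi-n\lambda=\sum_iE[(q_i-\lambda)T_i].\tag{1}
$$

We also use Chebyshev's covariance inequality: if $g$ is nonincreasing, $h$ is nondecreasing and both are bounded, then $E[g(q)h(q)]\le Eg(q)\,Eh(q)$. To prove it, let $q'$ be an independent copy of $q$ and take expectations in $[g(q)-g(q')][h(q)-h(q')]\le0$.

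**THEOREM 1.** *Under the uniform prior, for every $n\ge1$ and every strategy,*

$$
\phi\ge\sqrt{2n}-2-\ln n.
$$

**PROOF.** Put $L=2+\ln n$ and $\lambda=(\sqrt{2n}-L)/n$. Then $\lambda<1$, and we may assume that $\lambda>0$. Expanding $(n\lambda+L)^2=2n$ gives

$$
\lambda L+n\lambda^2/2\le1.\tag{2}
$$

It suffices to show that each term of the sum in (1) is nonnegative.

Fix an arm and drop its subscript. Condition on the randomization and on the full outcome sequences of all the other arms. This does not change the joint law of $q$ and the arm's own sequence, and $T$ becomes a function of that sequence alone. Let $m\le n$ be the value of this function at the sequence consisting entirely of successes. Thus $m$ is a constant. If $m=0$ the arm is never used, so suppose that $m\ge1$.

Let $G$ be the position of the first failure in the arm's actual sequence. Until that failure is revealed, the strategy acts exactly as it would if the arm never failed. Therefore $T=m$ if $G>m$, and $G\le T\le n$ if $G\le m$. So $T-\min(G,m)$ lies between $0$ and $n\mathbf 1_{\{G\le m\}}$, and

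$$
(q-\lambda)T\ \ge\ q\min(G,m)-\lambda\min(G,m)-n(\lambda-q)^+\mathbf 1_{\{G\le m\}}.\tag{3}
$$

Let $h(q)=P(G\le m\mid q)=1-(1-q)^m$ and $a=Eh(q)=m/(m+1)$. Given $q$, the mean of $\min(G,m)$ is $\sum_{j=0}^{m-1}(1-q)^j=h(q)/q$. Writing $H_m=1+\frac12+\cdots+\frac1m$, we obtain

$$
\begin{aligned}
E[q\min(G,m)]&=a,\\
E[\min(G,m)]&=H_m=a\,(H_m+H_m/m)\le aL,\\
E[(\lambda-q)^+\mathbf 1_{\{G\le m\}}]&=E[(\lambda-q)^+h(q)]\le a\lambda^2/2.
\end{aligned}
$$

The second line uses $H_m\le1+\ln n$ and $H_m\le m$, and the third is the covariance inequality. By (3) and (2),

$$
E[(q-\lambda)T]\ge a\,(1-\lambda L-n\lambda^2/2)\ge0.
$$

Averaging over the variables on which we conditioned completes the proof. □

For the upper bound we keep the strategy and, in substance, the argument of Berry et al. (1997, Theorem 6). The *nonrecalling $m$-run strategy* tries the arms in turn. It discards an arm as soon as that arm fails within its first $m$ trials, and it keeps for good the first arm that begins with $m$ successes.

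**THEOREM 2.** *Under the uniform prior, the nonrecalling $m$-run strategy has $\phi\le m+n/(m+2)$. In particular, $\phi\le2\sqrt n$ when $m=\lfloor\sqrt n\rfloor$.*

**PROOF.** Let the strategy continue past the horizon. An arm begins with $m$ successes with probability $\int_0^1(1-q)^m\,dq=1/(m+1)$. So the number of discarded arms has mean $m$, and each contributes one failure. The arm that is kept has mean failure probability

$$
(m+1)\int_0^1q(1-q)^m\,dq=\frac1{m+2}.
$$

The search and the $n$ trials that follow it include the first $n$ trials, and their expected number of failures is $m+n/(m+2)$. □

Together these give the theorem of Berry et al., with an explicit remainder.

**COROLLARY 1.** *Under the uniform prior, the least expected failure proportion $v_n$ over all strategies satisfies, for every $n\ge1$,*

$$
\sqrt{\frac2n}-\frac{2+\ln n}{n}\ \le\ v_n\ \le\ \frac2{\sqrt n}.
$$

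## 3. Other strategies.

The constant in Theorem 1 cannot be improved. This is due to Bonald and Proutière (2013), and we verify it with a variant of their two-target strategy.

Let $k$ and $m$ be positive integers with $m>k^3$. The *$(k,m)$-strategy* tests the arms in turn. It discards an arm as soon as that arm has either one failure within its first $k^2$ trials or $k$ failures within its first $m$ trials. The first arm to survive $m$ trials is kept for good.

**THEOREM 3.** *Under the uniform prior, the $(k,m)$-strategy with $k=\lceil n^{1/6}\rceil$ and $m=\lceil k\sqrt{n/2}\,\rceil$ has $\phi\le\sqrt{2n}+O(n^{1/3})$ as $n\to\infty$. Hence $v_n\sim\sqrt{2/n}$.*

**PROOF.** We have $k^3/m=O(n^{-1/6})$, so $m>k^3$ for large $n$. Let $J$ count the failures among an arm's first $m$ outcomes. By the beta integral, $J$ is uniform on $\{0,\dots,m\}$ and $E(q\mid J)=(J+1)/(m+2)$. Given $J$, the chance of a failure among the first $k^2$ outcomes is at most $Jk^2/m$. So the event $A$ that the arm survives satisfies

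$$
P(A)\ge\frac{k}{m+1}\Big(1-\frac{k^3}m\Big),\qquad
E(q\mathbf 1_A)\le E(q\mathbf 1_{\{J<k\}})=\frac{k(k+1)}{2(m+1)(m+2)}.
$$

A test yields at most $k$ failures, and at most one unless it begins with $k^2$ successes. Its expected number of failures is therefore at most $1+1/k$. With the strategy continued past the horizon, the $i$th test takes place with probability $(1-P(A))^{i-1}$, independently of Arm $i$. Counting as in Theorem 2,

$$
\phi\le\frac{1+1/k+nE(q\mathbf 1_A)}{P(A)}
\le\frac{1+1/k}{1-k^3/m}\left\{\frac{m+1}k+\frac{nk}{2(m+2)}\right\}.
$$

The first factor is $1+O(n^{-1/6})$ and the second is at most $\sqrt{2n}+2$. □

Berry et al. (1997, Theorems 4 and 5) also state the bound $2/\sqrt n$ for two recalling strategies. Both begin by playing the arms in turn, each until its first failure.

The *recalling $m$-run strategy* keeps the first of Arms $1,\dots,m$ that begins with $m$ successes. If there is none, it keeps the one with the best record. The *$M$-learning strategy* searches for $M$ trials, plays the current arm until its first failure, and then keeps the arm with the best record.

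Neither strategy is needed for Corollary 1, and neither satisfies the stated bound. Simulations of Chan and Hu (2022, Table 1) already point to this. At $n=10^5$ they give about 844 and 1060 failures, whereas $2\sqrt n\approx632$.

**THEOREM 4.** *Under the uniform prior, let $n=m^2\to\infty$. Then $\liminf\phi/\sqrt n$ is at least $2+2e^{-2}$ for the recalling $m$-run strategy, and at least $2+2e^{-3}$ for the $M$-learning strategy with $M=\lceil\sqrt n\ln n\rceil$.*

**PROOF.** Let $G_i$ be the position of the first failure on Arm $i$, so that $P(G_i\le t)=t/(t+1)$ for integers $t\ge0$. Let $Q$ be the posterior mean failure probability of the arm kept, at the end of the search. It equals $1/(m+2)$ for an arm with $m$ successes and no failure, and $2/(G_i+2)$ for Arm $i$ stopped at its first failure.

For the run strategy, the expected number of failures in the search is

$$
\sum_{i=1}^m\Big(\frac m{m+1}\Big)^i\sim(1-e^{-1})m.
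$$

The search lasts at most $n$ trials, and its expected length is at most $mH_m=o(n)$. Let $D_1$ and $D_2$ be the events that $\max_{i\le m}G_i$ is at most $m$ and at most $m/2$, respectively. Their probabilities tend to $e^{-1}$ and $e^{-2}$, and

$$
Q\ge\frac{1+\mathbf 1_{D_1}+2\cdot\mathbf 1_{D_2}}{m+4}.
$$

The right side is at most $4/m$, so the trials after the search contribute at least $(1+e^{-1}+2e^{-2}+o(1))m-4H_m$ expected failures. Adding the two contributions proves the first claim.

For the learning strategy, the number $N$ of arms tried is the first index at which $\sum_{i\le N}\min(G_i,M)\ge M$. Wald's identity gives $EN\ge M/H_M\sim2m$, and the search yields at least $N-1$ failures.

Next, $\sum_{i\le3m}\min(G_i,m)$ has mean $3mH_m\sim3M/2$ and variance at most $3m^2H_m=o(M^2)$. Hence $P(N\le3m)\to1$. Also $P(\max_{i\le3m}G_i\le m)\to e^{-3}$. When both events occur, the search ends by trial $M+m=o(n)$ and $Q\ge2/(m+2)$. The later trials therefore add at least $(2e^{-3}+o(1))m$ expected failures. □

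## 4. Arbitrary prior distributions.

The proof of Theorem 1 uses uniformity only to evaluate integrals.

**THEOREM 5.** *Let the $q_i$ be independent copies of a variable $q$ in $[0,1]$ with mean $\mu>0$, and put $b_n=\sum_{j=0}^{n-1}E(1-q)^j$. If $\lambda\ge0$ and*

$$
\lambda b_n/\mu+nE(\lambda-q)^+\le1,
$$

*then every strategy has expected failure proportion at least $\lambda$.*

**PROOF.** Relations (1) and (3) are unchanged. For $1\le m\le n$ we have $a=Eh(q)\ge\mu$, and so $E\min(G,m)\le b_n\le ab_n/\mu$. Taking expectations in (3) and using the covariance inequality as before,

$$
E[(q-\lambda)T]\ge a\,\{1-\lambda b_n/\mu-nE(\lambda-q)^+\}\ge0.\qquad\square
$$

**REMARK.** Suppose that $q$ has a density asymptotic to $\alpha x^{\beta-1}$ as $x\downarrow0$, where $\alpha,\beta>0$. Then $E(\lambda-q)^+\sim\alpha\lambda^{\beta+1}/[\beta(\beta+1)]$ as $\lambda\downarrow0$. For $\beta/(\beta+1)<\gamma<\min(\beta,1)$,

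$$
b_n\le E\min(n,1/q)\le n^{1-\gamma}Eq^{-\gamma}=o(n^{1/(\beta+1)}).
$$

So, for large $n$, Theorem 5 applies with $\lambda=cn^{-1/(\beta+1)}$ whenever $0<c<[\beta(\beta+1)/\alpha]^{1/(\beta+1)}$. This recovers the lower bound for Bernoulli arms given by Bonald and Proutière (2013) and Chan and Hu (2022), with the same constant.
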